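\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bzeta}{\boldsymbol\zeta}

\title{A short proof, by Studentization, of the degeneration of variance reduction for the spherical-radial decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

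\begin{abstract}
The spherical-radial decomposition (SRD) estimates a Gaussian probability by sampling a direction and integrating over the radius. Wang and Stadler proved that if the event involves only $r$ of the $K$ Gaussian coordinates, the variance saved relative to standard Monte Carlo is $\mathcal O(K^{-1/2})$. Their argument combines the Berry--Esseen theorem with asymptotics of the Beta density. We give a proof of a few lines, with an explicit constant, that uses neither. Dividing the $r$ relevant coordinates by the root mean square of the others gives a function of the direction that almost determines the event, so little variance is left for the radial integration to remove. As a complement, we show that the largest possible saving has order exactly $\sqrt{r/K}$.
\end{abstract}

\section{Introduction}
This note concerns the Monte Carlo approximation of probabilities
\begin{equation}\label{eq:phi}
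  \varphi:=\bbP\big(g(\bar\bzeta+L_K\bzeta_K)\le 0\big),\qquad \bzeta_K\sim\cN(0,I_K),
\end{equation}
where $g:\bbR^n\to\bbR$ is convex, $\bar\bzeta\in\bbR^n$ satisfies $g(\bar\bzeta)<0$, and $L_K\in\bbR^{n\times K}$. In chance-constrained optimization, $g$ also depends on a decision variable, which we keep fixed and omit.

Standard Monte Carlo samples the indicator of the event in \eqref{eq:phi}. The spherical-radial decomposition (SRD) samples only the direction of $\bzeta_K$ and treats its length exactly. Let $V_\MC$ and $V_K$ be the single-sample variances of the two methods. For $L_K=[L_r,0]$, with a fixed number $r$ of relevant columns, Wang and Stadler \cite[Thm.~2.2]{WS} proved that $V_\MC-V_K\le C/\sqrt K$. They also proved that this bound holds uniformly for the contribution of each direction in $\bbR^r$. Thus, increasing the truncation dimension of a random field can erase the advantage of the SRD, which motivates their hybrid infinite-dimensional method. Our purpose is to give a simpler proof of both statements.

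\subsection{Approach}
The SRD estimator is the conditional expectation of the indicator given the direction. Hence $V_\MC-V_K$ is the smallest mean squared error with which the indicator can be predicted from the direction, and \emph{any} predictor yields an upper bound.

Write $\bzeta_K=(\bX,\bY)$, where $\bX\in\bbR^r$ contains the relevant coordinates, and let $T$ be the root mean square of the entries of $\bY$. Our predictor tests the constraint at $\bX/T$ instead of $\bX$. This ratio depends only on the direction of $\bzeta_K$. Moreover, $T$ is independent of $\bX$, and $T^2$ has mean $1$ and variance $2/(K-r)$. It remains to observe that a small dilation changes a Gaussian probability only slightly.

\subsection{Related literature}
Directional sampling of Gaussian probabilities goes back at least to De\'ak \cite{Deak}. The inequality $V_K\le V_\MC$, see \cite[eq.~(1.5)]{AH}, is an instance of the Rao--Blackwell principle \cite{Blackwell}. In \cite[Sec.~3.2]{HSW}, the authors show that the saving is substantial for large, small, and nearly radially symmetric sets.

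The closest work is \cite{WS}, to which the theorem and its setting are due and which contains the only earlier proof we know of. That proof \cite[App.~A]{WS} writes the saving as an integral against a Beta density and replaces the $\chi^2_K$ distribution function by a normal one, using the Berry--Esseen theorem. It then splits the integral at the level $\sqrt{\log K}$. One part is handled by a Gaussian tail estimate, and the other by a change of variables, Stirling's formula, and a uniform estimate of the Beta density.

Our ingredients are classical; what we add is their use for this problem. Dividing by an independent estimate of scale is Student's device \cite{Student}. The closeness of a few rescaled coordinates of a random direction to a Gaussian vector is the subject of \cite{DF} and \cite[Sec.~4.2]{DSW}. Those bounds compare distributions, whereas we need the probability that two coupled indicators differ. Lemma~\ref{lem:dilation} is a case of the standard bound on total variation by a density ratio \cite[eq.~(2)]{DSW}; we include its proof.

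\subsection{Contributions and limitations}
(1) We prove \cite[Thm.~2.2]{WS} with the explicit constant $C=2r$, for all $K\ge r$. The argument uses no limit theorem, no special-function estimate, and no result from \cite{WS}.
(2) Separately, we show that the rate $K^{-1/2}$, which was observed numerically in \cite{WS}, cannot be improved, and that the best constant has order $\sqrt r$.

As in the original theorem, the distribution is Gaussian and the last $K-r$ columns of $L_K$ vanish exactly. We do not treat slowly decaying expansions or quasi-Monte Carlo sampling.

\subsection{Notation}
Vectors are set in bold, $\norm\cdot$ is the Euclidean norm, $\cI_A$ is the indicator of $A$, and $\triangle$ is the symmetric difference of sets. We write $F_{\chi_K}$ for the distribution function of $\chi_K$, with $F_{\chi_K}(\infty)=1$. The standard Gaussian measure on $\bbR^r$ is $\gamma$, and $f$ is its density. A set $A\subset\bbR^r$ is \emph{star-shaped} if it is Borel and $sA\subset A$ for all $0<s\le1$. Throughout, $1\le r\le K$.

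\section{Dimension dependency of the variance}\label{sec:main}
We first recall the quantities compared in \cite{WS} and express their differences as prediction errors. We then bound these errors.

\subsection{Review of the SRD}
Let $L_K=[L_r,0]$ and $\bzeta_K=(\bX,\bY)\in\bbR^r\times\bbR^{K-r}$. The radius $R:=\norm{\bzeta_K}\sim\chi_K$ is independent of the direction $\bnu_K:=\bzeta_K/R$. With the ray length $\rho_K(\bv):=\sup\{s\ge0: g(\bar\bzeta+sL_K\bv)\le0\}$, the two variances are
\[
  V_\MC:=\varphi(1-\varphi),\qquad V_K:=\Var\big(F_{\chi_K}(\rho_K(\bnu_K))\big).
\]
Let $\tau_{r,K}:=\norm\bX^2/R^2$, which is a function of $\bnu_K$. For a ray of length $c>0$ in $\bbR^r$, the directional quantities of \cite[eq.~(2.8)]{WS} are
\[
  W_\MC(c):=F_{\chi_r}(c)\big(1-F_{\chi_r}(c)\big),\qquad
  W_K(c):=\bbE\Big[\big(F_{\chi_K}(c/\sqrt{\tau_{r,K}})-F_{\chi_r}(c)\big)^2\Big].
\]

For a Borel set $A\subset\bbR^r$, put $p_A:=\bbE[\cI_A(\bX)\mid\bnu_K]$ and
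\begin{equation}\label{eq:Delta}
  \Delta_K(A):=\Var(\cI_A(\bX))-\Var(p_A)=\bbE\big[(\cI_A(\bX)-p_A)^2\big],
\end{equation}
where the second equality is the law of total variance. Consider
\[
  B_c:=\{\bx:\norm\bx\le c\},\qquad A_g:=\{\bx: g(\bar\bzeta+L_r\bx)\le0\}.
\]
Both sets are closed, convex and contain the origin, so they are star-shaped. The events $\bX\in B_c$ and $\bX\in A_g$ are the events $R\le c/\sqrt{\tau_{r,K}}$ and $R\le\rho_K(\bnu_K)$. Since $R$ is independent of $\bnu_K$, we have $p_{B_c}=F_{\chi_K}(c/\sqrt{\tau_{r,K}})$ and $p_{A_g}=F_{\chi_K}(\rho_K(\bnu_K))$. Their means are $\gamma(B_c)=F_{\chi_r}(c)$ and $\gamma(A_g)=\varphi$. Therefore,
\begin{equation}\label{eq:identify}
  W_\MC(c)-W_K(c)=\Delta_K(B_c),\qquad V_\MC-V_K=\Delta_K(A_g).
\end{equation}

\subsection{Degeneration via Studentization}
We need one elementary fact about dilations.

\begin{lemma}\label{lem:dilation}
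If $A\subset\bbR^r$ is star-shaped and $t>0$, then $\gamma(A\,\triangle\,tA)\le r|t-1|$.
\end{lemma}
\begin{proof}
For $t\le1$, we have $tA\subset A$ and $\gamma(tA)=t^r\int_A f(t\bx)\,d\bx\ge t^r\gamma(A)$. Hence $\gamma(A\setminus tA)\le1-t^r\le r(1-t)$. For $t>1$, apply this to the set $tA$ and the factor $1/t$, and use $1-1/t\le t-1$.
\end{proof}

The following is \cite[Thm.~2.2]{WS} with an explicit constant. As there, the constant is independent of $K$ and $c$.

\begin{theorem}\label{thm:main}
Every star-shaped $A\subset\bbR^r$ satisfies $\Delta_K(A)\le 2r/\sqrt K$. In particular, for all $c>0$,
\[
  W_\MC(c)-W_K(c)\le\frac{2r}{\sqrt K}
  \qquad\text{and}\qquad
  V_\MC-V_K\le\frac{2r}{\sqrt K}.
\]
\end{theorem}
\begin{proof}
We may assume $K\ge2r$, since otherwise the bound exceeds $1$. Let $T:=\norm\bY/\sqrt{K-r}$. Multiplying $\bzeta_K$ by a positive scalar does not change $\bX/T$, so $\cI_A(\bX/T)$ is a function of $\bnu_K$. Among all such functions, the conditional expectation $p_A$ is closest to $\cI_A(\bX)$ in mean square. By \eqref{eq:Delta}, the independence of $\bX$ and $T$, and Lemma~\ref{lem:dilation},
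\begin{equation}\label{eq:key}
  \Delta_K(A)\le\bbE\big[(\cI_A(\bX)-\cI_A(\bX/T))^2\big]
  =\bbE\big[\gamma(A\,\triangle\,TA)\big]\le r\,\bbE|T-1|.
\end{equation}
Since $T^2$ is the average of $K-r$ independent variables with mean $1$ and variance $2$,
\begin{equation}\label{eq:T}
  \bbE|T-1|\le\bbE|T^2-1|\le\sqrt{2/(K-r)}.
\end{equation}
The right side is at most $2/\sqrt K$, which proves the first claim. The other two follow from \eqref{eq:identify}.
\end{proof}

\section{Sharpness of the bound}
The proof of the theorem of Wang and Stadler is complete, and this section is only a complement. The next proposition, proved in Appendix~\ref{app}, determines the worst case jointly in $r$ and $K$. Its upper bound comes from the same argument with a finer dilation estimate.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $a>0$ such that, for all $1\le r\le K$,
\[
  a\sqrt{\frac rK}\;\le\; W_\MC(\sqrt r)-W_K(\sqrt r)\;\le\;\sup_{A\text{ star-shaped}}\Delta_K(A)\;\le\;\frac32\sqrt{\frac rK}.
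\]
\end{proposition}

Thus the exponent $1/2$ is optimal, and the constant in \cite[Thm.~2.2]{WS} must depend on $r$, even when $K\gg r$. The same holds for the bound on $V_\MC-V_K$, because $A_g=B_{\sqrt r}$ when $n=r$, $\bar\bzeta=0$, $L_r=I_r$ and $g(\bx)=\norm\bx-\sqrt r$.

\section{Conclusions}
Radial integration removes only the uncertainty that remains once the direction is known. Redundant Gaussian coordinates supply a scale estimate with error of order $K^{-1/2}$, so the direction alone determines the relevant coordinates to that accuracy. This observation proves the degeneration theorem and gives its sharp rate. It would be interesting to quantify the degeneration when the trailing columns of $L_K$ are small but nonzero, in terms of their decay.

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app}
The middle inequality follows from \eqref{eq:identify}.

\paragraph{Upper bound.}
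We sharpen Lemma~\ref{lem:dilation} by Le Cam's comparison of the total variation and Hellinger distances \cite[Sec.~2.4]{Tsybakov}, which we write out. Let $f_t(\bx):=t^rf(t\bx)$ and $b:=\int\sqrt{ff_t}$. Evaluating this Gaussian integral and using Bernoulli's inequality gives
\[
  b^2=\Big(\frac{2t}{1+t^2}\Big)^r=\Big(1-\frac{(t-1)^2}{1+t^2}\Big)^r\ge1-r(t-1)^2.
\]
The sets $A$ and $tA$ are nested, and $\int(\sqrt f\pm\sqrt{f_t})^2=2\pm2b$. By the Cauchy--Schwarz inequality,
\[
  \gamma(A\,\triangle\,tA)=\Big|\int_A(f-f_t)\Big|\le\frac12\int|f-f_t|\le\sqrt{1-b^2}\le\sqrt r\,|t-1|.
\]
The steps \eqref{eq:key} and \eqref{eq:T} require only $K>r$. With the last estimate in place of Lemma~\ref{lem:dilation}, they give $(K-r)\Delta_K(A)^2\le2r$, which also holds for $K=r$. Since $0\le\Delta_K(A)\le1/4$, we also have $r\Delta_K(A)^2\le r/16$. Adding these gives $K\Delta_K(A)^2\le33r/16\le9r/4$.

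\paragraph{Lower bound.}
Let $A=B_{\sqrt r}$, and let $R'\sim\chi_K$ be independent of $\bzeta_K$. Given $\bnu_K$, the events $\tau_{r,K}R^2\le r$ and $\tau_{r,K}R'^2>r$ are independent, with probabilities $p_A$ and $1-p_A$. Hence
\[
  \Delta_K(A)=\bbE[p_A(1-p_A)]=\bbP\big(\norm\bX^2\le r<\norm\bX^2R'^2/R^2\big).
\]
Set $\delta:=K^{-1/2}$ and consider the independent events
\[
  E_1:=\Big\{\frac r{1+\delta}<\norm\bX^2\le r\Big\},\quad
  E_2:=\{\norm\bY^2\le K-r\},\quad
  E_3:=\{R'^2\ge K+\sqrt K\}.
\]
On their intersection, $R^2\le K$ and so $R'^2/R^2\ge1+\delta$. Thus $\Delta_K(A)\ge\bbP(E_1)\bbP(E_2)\bbP(E_3)$.

The probabilities of $E_2$ and $E_3$ depend only on $K-r$ and $K$, respectively, and are always positive ($E_2$ is certain if $K=r$). By the central limit theorem they have positive limits as these integers grow. Both are therefore bounded below by positive absolute constants.

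Finally, $\log(\norm\bX^2/r)$ has the density
\[
  h(s)=\kappa_r\exp\Big(-\frac r2(e^s-1-s)\Big),\qquad \kappa_r:=\frac{(r/(2e))^{r/2}}{\Gamma(r/2)},
\]
and $\inf_{r\ge1}\kappa_r/\sqrt r>0$ by Stirling's formula. For $-\delta\le s\le0$, we have $e^s-1-s\le s^2/2\le1/(2r)$, so $h(s)\ge e^{-1/4}\kappa_r$. Since $\delta/2\le\log(1+\delta)\le\delta$,
\[
  \bbP(E_1)=\int_{-\log(1+\delta)}^0h(s)\,ds\ge\frac{e^{-1/4}\kappa_r}{2\sqrt K}.
\]
Multiplying the three bounds gives $\Delta_K(A)\ge a\sqrt{r/K}$ for an absolute constant $a>0$. \qed

\end{document}
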